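# THE NUMBER OF ACTIVITIES AND QUERIES NEEDED IN INVARIANT CONVEX ∞-HORIZON PROGRAMMING

Claude

*Autonomous unpublished manuscript*

Evers [4] approximates a discounted convex program by finite horizon programs with one activity for each period. We ask how far the number of activities can be reduced when all periods share one technology. The number $m$ of goods is fixed, outputs and utility are bounded above, a regular activity with a fixed margin is known, and the discount factor $\pi$ is close to 1. Put $T=1/(1-\pi)$. For even $m$, the worst-case number of activities needed in an $\epsilon$-optimal plan, and the worst-case number of separation queries needed to find such a plan, both equal
$$\min\{T,\ \epsilon^{-(m+2)/4}\}$$
up to powers of $\log(T/\epsilon)$. For odd $m$ we locate the exponent between $(m+1)/4$ and $(m+3)/4$. The lower bound covers randomized procedures. Arithmetic operations are not counted.

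## 1. The Problem

Fix $m\ge1$ and $\delta\in(0,1/4]$. Let $1-\delta/4\le\pi<1$ and $0<\epsilon\le1$. The letter $C$ denotes positive constants which depend only on $m$ and $\delta$ and may change from line to line. The same applies to $O(\cdot)$. The vector of ones is $e$.

A technology $E$ is a set of activities $(\mu,x,y)$, listing utility, inputs and outputs. Together with the initial stock $y_0$, it satisfies:

**A1:** $E\subset R\times R^m_+\times R^m_+$ is closed and convex.

**A2:** (free disposal) An activity stays in $E$ when $\mu$ is lowered, $x$ is raised, or $y$ is lowered within $R_+^m$.

**A3:** $\mu\le1$ and $y\le e$ on $E$, and $y_0\le e$.

**A4:** An activity $(\tilde\mu,\tilde x,\tilde y)\in E$ is given with $\tilde\mu\ge-1$, $\tilde x+\delta e\le\tilde y$ and $\tilde x+\delta e\le y_0$.

**Definitions (1-D1 to 3):**

**D1:** A *plan* is a sequence $(\mu_t,x_t,y_t)\in E$, $t\ge1$, with $x_t\le y_{t-1}$. Its value is $\sum\pi^t\mu_t$. The supremum of these values is $V$. A plan of value at least $V-\epsilon$ is *$\epsilon$-optimal*.

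**D2:** For $S\subset E$, hull$(S)$ consists of all activities obtained from convex combinations of $S$ by free disposal. A plan *uses $N$ activities* if it lies in hull$(S)$ for some $S\subset E$ with $N$ elements.

**D3:** A *query* names a triple. The answer either confirms that the triple is in $E$, or gives an affine function which is nonnegative on $E$ and negative at the triple. A *procedure* knows $m,\delta,\pi,\epsilon,y_0$ and the activity in A4. It obtains all further information by queries.

Put
$$\kappa_-=\tfrac12(\lfloor m/2\rfloor+1),\qquad \kappa_+=\tfrac12(\lceil m/2\rceil+1).$$
For both activities and queries, Theorem 2-P3 and 4 gives the lower bound $\lfloor\min\{T,\epsilon^{-\kappa_-}\}/C\rfloor$. Theorem 6-P2 gives the upper bound $C\min\{T,\epsilon^{-\kappa_+}\}\log^C(T/\epsilon)$.

**Economic interpretation:** An optimal stock can rotate with $\lfloor m/2\rfloor$ independent frequencies while it drifts slowly. Each of these motions must be resolved to about $\sqrt\epsilon$. For even $m$, the upper bound says that no technology can force a substantially more complicated plan.

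**Earlier work:** For invariant technologies, program 6-D7 of [4] optimizes over plans that are constant from some period $h$ on. We shall see that it can require $h>T$ even at a fixed accuracy.

Dong et al. [3] minimize a sum of low-dimensional Lipschitz convex functions with a number of queries nearly linear in the number of terms. For a truncated program this number is nearly linear in $T$. Their lower bound allows unrelated terms, so it does not apply to a single shared technology. Iteration bounds for dual dynamic programming appear in [1, 7, 8, 9, 11], with lower bounds in [11]. These concern particular algorithms. We know of no earlier matching bounds over all procedures for an invariant technology, and of no earlier query bound polylogarithmic in $T$.

Several tools are borrowed. Building a utility around a prescribed motion goes back to Boldrin and Montrucchio [2]. The value loss in Section 3 is standard in turnpike theory [10]. Section 4 uses the classical linear-quadratic regulator and Bohr's almost periods. Section 6 adapts from [3] the idea of refining an inner and an outer model together, and it uses the characteristic function of a cone as a barrier [6].

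## 2. The Lower Bound

**Definition (2-D1):** Let $k=\lfloor m/2\rfloor$, let $q\ge2$ be an integer, and put $N=q^{k+1}$. Let $O$ be the orthogonal map of $R^m$ which rotates the $j$-th of $k$ disjoint coordinate planes by the fraction $q^{-j}$ of a full turn, and fixes any remaining coordinate. Put
$$\hat\xi_1=e/(4\sqrt m),\qquad \hat\xi_t=(\pi O)^{t-1}\hat\xi_1,\qquad y_0=e/2+\hat\xi_1 .$$
Let $z_1,\dots,z_N$ be the points $\pi^{lT/q}O^i\hat\xi_1$, where $0\le l<q$ and $0\le i<q^k$.

These points are $1/(Cq)$ apart. For different $l$ their norms differ by that much, because $1/4\le\pi^T\le1/2$. For equal $l$ and $i\ne i'$, let $q^{j-1}$ be the largest power of $q$ dividing $i-i'$. Then $O^{i-i'}$ rotates plane $j$ by a multiple of $1/q$ of a turn which is not a whole number of turns.

Fix $r=1/(Cq)<1/4$ such that the closed balls of radius $r$ about the $z_j$ are disjoint. Define the convex functions
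$$h_0(\xi)=|\xi|^2,\qquad h_j(\xi)=|\xi|^2+\max\{0,\ r^2-|\xi-z_j|^2\}\quad(1\le j\le N).$$
For $x,y\in[0,1]^m$, write $\xi=x-e/2$ and $\zeta=y-e/2$, and put
$$U_j(x,y)=\sigma\big[-(1-\pi^3)h_j(\xi)-\sqrt m\,|\zeta-\pi O\xi|+G\,e\cdot(x-\pi y)\big].$$
Choose $G=G(m)\ge1$ so that every $U_j$ increases in $x$ and decreases in $y$. Then choose $\sigma=\sigma(m)>0$ so that $|U_j|\le1$. The sets
$$E_j=\{(\mu,x,y): x\ge0,\ 0\le y\le e,\ \mu\le U_j(\min(x,e),y)\}$$
satisfy A1 to A4 with the activity $(-1,0,e)$. We have $E_j\subset E_0$, and the *caps* $E_0\setminus E_j$, $j\ge1$, are pairwise disjoint.

**Proposition (2-P1):** Every plan for $E_0$ satisfies
$$V-\sum\pi^t\mu_t\ \ge\ \sum\pi^t\Big[\frac\sigma T|\xi_t-\hat\xi_t|^2+U_0(x_t,y_t)-\mu_t\Big].\tag{2.1}$$

**Proof:** The function $W(x)=-|\xi|^2+G\,e\cdot x$ is nondecreasing on the cube. Since $|\pi O\xi|+|\zeta|\le\sqrt m$, we have $U_0(x,y)\le\sigma(W(x)-\pi W(y))$, with equality when $\zeta=\pi O\xi$. Summation shows that the stocks $e/2+\hat\xi_t$ are optimal.

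On the convex set of feasible input and output sequences, $\sum\pi^tU_0(x_t,y_t)$ is a concave function minus $\sigma(1-\pi^3)\sum\pi^t|\xi_t|^2$. It therefore falls short of its maximum by at least $\sigma(1-\pi^3)\sum\pi^t|\xi_t-\hat\xi_t|^2$. Finally, $1-\pi^3\ge1/T$. ∎

**Proposition (2-P2):** There is a constant $C_1$ with the following property. If $N\le T/C_1$ and $q^2\le1/(C_1\epsilon)$, and an $\epsilon$-optimal plan for $E_0$ lies in hull$(S)$ with $S\subset E_0$, then $S$ meets at least $0.9N$ caps.

**Proof:** Suppose $S$ misses cap $j$, where $z_j=\pi^{lT/q}O^i\hat\xi_1$. Then the plan lies in $E_j$. Consider the periods with
$$t-1\equiv i \pmod{q^k},\qquad 0\le t-1-lT/q\le rT .$$
For $C_1$ large there are at least $T/(CN)$ of them. In each, $\pi^t\ge1/C$ and $|\hat\xi_t-z_j|\le r/2$.

Either $|\xi_t-\hat\xi_t|\ge r/4$, or $h_j(\xi_t)-h_0(\xi_t)\ge7r^2/16$. In both cases the bracket in (2.1) is at least $\sigma r^2/(16T)$. Different caps give disjoint sets of periods, and all brackets are nonnegative. So every missed cap costs at least $1/(Cq^2N)$. For $C_1$ large, missing $0.1N$ caps costs more than $\epsilon$. ∎

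**Theorem (2-P3 and 4):** For a suitable $C$, put $N_-=\lfloor\min\{T,\epsilon^{-\kappa_-}\}/C\rfloor$.

**P3:** Some problem satisfying A1 to A4 has no $\epsilon$-optimal plan using fewer than $N_-$ activities.

**P4:** Suppose a randomized procedure returns an $\epsilon$-optimal plan with probability at least $2/3$ on every problem satisfying A1 to A4. Then it makes at least $N_-$ queries in the worst case. This remains true if a query may also ask for a maximizer of any continuous function over the intersection of $E$ with any compact set, or be told that the intersection is empty.

**Proof:** Take the largest $q$ allowed by 2-P2. If no $q\ge2$ is allowed, then $N_-=0$ for $C$ large. Otherwise $N\ge\min\{T,\epsilon^{-\kappa_-}\}/C$, and P3 follows from 2-P2.

For P4, fix the answers for $E_0$, and use the same answer for $E_j$ whenever it is valid. An answer can become invalid only if the confirmed triple, or the maximizer, lies in cap $j$. So each query distinguishes at most one $E_j$ from $E_0$.

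Suppose the procedure makes at most $0.1N$ queries. With probability at least $2/3$, its output on $E_0$ meets $0.9N$ caps. In that event there are $0.8N$ indices $j$ for which the run on $E_j$ is identical and the output is infeasible. Hence it fails on some $E_j$ with probability at least $8/15$, a contradiction. ∎

## 3. A Common Form for the Primal and Dual Problems

Repeating the activity in A4 gives a regular primal solution in the sense of [4]. Repeating $(1+m,0,e)$, with $v_0=e$, gives a regular dual solution. Theorem 5-P14 to 16 of [4] therefore provides an optimal plan $(\hat\mu_t,\hat x_t,\hat y_t)$, prices $\hat v_t\ge0$ and numbers $\hat\nu_t$ with
$$\mu-\hat v_{t-1}\cdot x+\pi\hat v_t\cdot y\le\hat\nu_t\ \text{ on }E,\qquad V=\pi\hat v_0\cdot y_0+\sum\pi^t\hat\nu_t .\tag{3.1}$$
The inequality is an equality at $(\hat\mu_t,\hat x_t,\hat y_t)$. By free disposal on both sides, we have taken $\hat x_t=\hat y_{t-1}$, with $\hat y_0=y_0$, and input prices equal to $\hat v_{t-1}$.

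**Proposition (3-P1):** There is a constant $B\ge3$, depending only on $m$ and $\delta$, with $\hat v_t\le Be$ and $\hat\mu_t\ge-B$ for all $t$.

**Proof:** We use a two-sided form of the geometric mixing in [4, 4-P1]. Give the activity in A4 the weight $\theta_t$, and the optimal activity the weight $1-\theta_t$. For $t\ge2$, the surplus $y_{t-1}-x_t$ of the mixture is
$$\theta_t(\tilde y-\tilde x)+(\theta_{t-1}-\theta_t)(\tilde y-\hat y_{t-1})\ \ge\ (\delta\theta_t-|\theta_{t-1}-\theta_t|)\,e .\tag{3.2}$$
For $t=1$ it is at least $\delta\theta_1e$.

Fix $s\ge1$ and take $\theta_t=(1+\delta/2)^{-|t-s|}$. The mixture is a plan with surplus at least $\delta e/2$ in period $s$. By (3.1), its value is at most $V-\pi^s(\delta/2)\,e\cdot\hat v_{s-1}$. Its value is also at least $V-2\sum\pi^t\theta_t\ge V-C\pi^s$, because $\pi(1+\delta/2)\ge1+\delta/8$. This bounds the prices.

Inserting the activity in A4 into (3.1) gives $\hat\nu_t\ge-C$. The case of equality then gives $\hat\mu_t\ge-C$. ∎

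**Definitions (3-D1 to 3):**

**D1:** For $a^P=(c,x,y)$ and $a^D=(\nu,u,v)$, put $\Lambda(a^P,a^D)=c+\nu+u\cdot x-\pi v\cdot y$. Define two boxes and two convex bodies:
$$Z^P=[-1,B]\times[0,1]^{2m},\qquad A^P=\{(c,x,y)\in Z^P:(-c,x,y)\in E\},$$
$$Z^D=[-3-mB,\,3+mB]\times[0,B]^{2m},\qquad A^D=\{a^D\in Z^D:\Lambda(\cdot,a^D)\ge0\text{ on }A^P\}.$$
They contain $\hat a^P_t=(-\hat\mu_t,\hat x_t,\hat y_t)$ and $\hat a_t^D=(\hat\nu_t,\hat v_{t-1},\hat v_t)$ respectively.

**D2:** Let $A$ be either body. Write its points as $a=(c,x,y)$, with $z(a)=(x,y)$. The body contains a ball of radius $1/C$ about a known point $o$ with $x=y$. For $A^P$ take $o=(2,\tilde x+\delta e/2,\tilde x+\delta e/2)$, and for $A^D$ take $o=(2+mB,Be/2,Be/2)$.

Hence the convex function $d\mapsto\min\{c:a\in A,\ y-x=d\}$ has a subgradient $p$ at $0$ with $|p|\le C$. Let $g$ be its value at $0$, attained at $a^*$. Define the affine functions
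$$\ell(a)=c-g-p\cdot(y-x),\qquad f(a)=\ell(a)+(p\cdot y+C)/T,$$
with the constant so large that $0\le\ell\le f$ on $A$. Note that $f\le\ell+C/T$.

**D3:** Fix a constant $M$ exceeding $|p|+1$ for both bodies, and exceeding the norm of every point of either box. For sequences in the boxes put
$$J^P=\pi M|x_1-y_0|+\sum_{t\ge1}\pi^tc_t+M\sum_{t\ge2}\pi^t|x_t-y_{t-1}|,$$
$$J^D=\pi u_1\cdot y_0+\sum_{t\ge1}\pi^t\nu_t+M\sum_{t\ge2}\pi^t|u_t-v_{t-1}|.$$

These functions are convex, with $J^P(\hat a^P)=-V$ and $J^D(\hat a^D)=V$. Regrouping the terms $u_t\cdot x_t-v_{t-1}\cdot y_{t-1}$ gives, for any two sequences in the boxes,
$$\sum\pi^t\Lambda(a^P_t,a^D_t)\le J^P(a^P)+J^D(a^D).\tag{3.3}$$
From now on we omit the superscripts when a statement holds for both problems.

**Proposition (3-P2 and 3):**

**P2:** The sum of $f(\hat a_t)$ over any $T$ or fewer consecutive periods is at most a constant $C_2$.

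**P3:** Put $\Psi(a)=\sum_{t\ge1}\pi^tf(a_t)+2M\sum_{t\ge2}\pi^t|x_t-y_{t-1}|$. If $a_1=\hat a_1$, then $J(a)-J(\hat a)\le\Psi(a)-\Psi(\hat a)$.

**Proof:** P2: The inequality $\Lambda(a^{*P},a^{*D})\ge0$ gives $g^P+g^D\ge-C/T$. Also $\hat\nu_t-\hat\mu_t=\pi\hat v_t\cdot\hat y_t-\hat v_{t-1}\cdot\hat y_{t-1}$. So the sum of $\ell^P(\hat a_t^P)+\ell^D(\hat a_t^D)$ telescopes, up to $C/T$ per period, and is at most $C$. Both terms are nonnegative.

P3: Use $|p|\le M$ and the identity
$$\sum\pi^tc_t=\text{const}-\pi p\cdot x_1+\sum\pi^tf(a_t)-\sum_{t\ge2}\pi^tp\cdot(x_t-y_{t-1}).\qquad∎$$

**Definition (3-D4):** A sequence in $A$ is *admissible from $s$* if $x_{t+1}=y_t$ for $t\ge s$, and the bound of 3-P2 holds, with the same $C_2$, for periods from $s$ on.

## 4. The Frequencies of a Technology

Fix an integer $1\le L\le T$ and a number $\eta\in(0,1)$. We associate $m$ frequencies with $A$ at the time scale $L$. They can be found without knowing an optimal sequence.

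We use the following consequence of the ellipsoid method [5, Chapter 4]. Let a convex body of fixed dimension have a weak membership oracle and known inner and outer balls. One can minimize a Lipschitz convex function over the body to any accuracy. One can also find an ellipsoid inside the body whose dilation by a constant contains it. The number of oracle calls is polynomial in the logarithms of the radii, the Lipschitz constant and the accuracy. The methods are deterministic.

**Definition (4-D1):** For $w\in R^{2m}$ let
$$\Gamma(w)=\min_{a^+,a^-\in A}\big\{c^++c^--2g+M|x^++x^--y^+-y^-|+|z(a^+)-z(a^-)-w|\big\}.$$
With $D=|x^++x^--y^+-y^-|$, the terms before the last sum to a number between $\ell(a^+)+\ell(a^-)+D$ and $\ell(a^+)+\ell(a^-)+2MD$. Thus $\Gamma$ is nonnegative, convex, even and 1-Lipschitz, with $\Gamma(0)=0$. The symmetric body $\{\Gamma\le1/L\}$ lies between balls of radii $1/L$ and $C$. Choose an inner product norm $\|\cdot\|$ on $R^{2m}$ with
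$$\{\|w\|\le1\}\subset\{\Gamma\le1/L\}\subset\{\|w\|\le C\}.$$
Then
$$|w|/C\le\|w\|\le CL|w|.\tag{4.1}$$

This norm can be found with $C\log^CT$ queries. Indeed, queries decide membership in $A^P$, and optimization over $A^P$ gives weak membership in $A^D$. Optimization over $A$ and $A\times A$ evaluates $g=\min_A(c+M|x-y|)$ and $\Gamma$ to any accuracy. Since $\Gamma$ is convex and vanishes at $0$, this gives weak membership in $\{\Gamma\le1/L\}$.

**Proposition (4-P1 and 2):**

**P1:** There are a vector $x^\circ$ and points $\bar a(w)\in A$, for $\|w\|\le1/2$, such that
$$f(\bar a(w))\le C/L,\qquad z(\bar a(w))=(x^\circ,x^\circ)+w/(4m)+O(1/L).$$
They are convex combinations of $4m$ fixed points of $A$, with all weights between $1/(8m)$ and $3/(8m)$.

**P2:** Let $a$ be admissible from $s$, let $I=[s,s+3L)$, and let $\bar x$ be the mean of $x_t$ on $I$. Put $\xi_t=x_t-\bar x$ on $I$, and $\xi_t=0$ for all other integers $t$. Then $\sum_t\|(\xi_t,\xi_{t+1})\|\le CL$.

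**Proof:** P1: Take a $\|\cdot\|$-orthonormal basis $w_1,\dots,w_{2m}$ and minimizers $a_i^\pm$ for $\Gamma(w_i)$. For $w=\sum\sigma_iw_i$, put
$$\bar a(w)=\frac1{4m}\sum_i\big[(1+\sigma_i)a_i^++(1-\sigma_i)a_i^-\big].$$
Let $x^\circ$ be the input of $\bar a(0)$. The assertions follow from $\Gamma(w_i)\le1/L$.

P2: Let $\bar z$ be the mean of $z_t=z(a_t)$ on $I$. For signs $\sigma_t$ with mean $\bar\sigma$, the points
$$a^\pm=\frac1{3L}\sum_{t\in I}\Big(1\pm\frac{\sigma_t-\bar\sigma}2\Big)a_t$$
lie in $A$. They show that $\Gamma(w)\le C/L$ for $w=\frac1{3L}\sum\sigma_t(z_t-\bar z)$. By convexity of $\Gamma$, we get $\|w\|\le C$.

Choose the signs separately for each coordinate in the basis $w_i$. This gives $\sum_I\|z_t-\bar z\|\le CL$. Finally $|\bar z-(\bar x,\bar x)|\le C/L$. By (4.1), this difference and the two boundary terms contribute at most $CL$. ∎

**Proposition (4-P3):** There are an inner product $\langle\cdot,\cdot\rangle$ on $R^m$ and a real matrix $F$ such that
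$$\big[(x,y),(w,Fw)\big]=\langle x,w\rangle-\langle y,Fw\rangle\quad\text{for all }x,y,w\in R^m,\tag{4.2}$$
where $[\cdot,\cdot]$ is the inner product of $\|\cdot\|$.

**Proof:** Let $|x|_\circ^2$ be the minimum of $\sum_{t\ge0}\|(x_t,x_{t+1})\|^2$ over sequences with $x_0=x$. It is a positive definite quadratic form, and $|x|_\circ^2=\min_y\{\|(x,y)\|^2+|y|_\circ^2\}$. The minimizer is linear in $x$, say $y=Fx$. The positive semidefinite form $\|(x,y)\|^2+|y|_\circ^2-|x|_\circ^2$ vanishes on the graph of $F$. So this graph lies in its kernel, which is (4.2). ∎

**Definition (4-D2):** Extend the inner products to complex vectors, and put
$$|w|_*^2=\|(w,Fw)\|^2=|w|_\circ^2-|Fw|_\circ^2 .$$
Thus $F$ is a strict contraction for $|\cdot|_\circ$. Choose a $|\cdot|_\circ$-orthonormal complex basis $\phi_1,\dots,\phi_m$ in which $F$ is upper triangular, with diagonal entries $\lambda_i$. Put $\gamma_i=1-|\lambda_i|^2$ and $\omega_i=\lambda_i/|\lambda_i|$, taking $\omega_i=1$ if $\lambda_i=0$. For integers $\tau$ define
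$$\rho(\tau)=\frac{|\tau|}{\sqrt\eta\,L}+\sum_i\frac{\min\{1,\ \gamma_i|\tau|+|\omega_i^\tau-1|\}}{\sqrt{\eta L\gamma_i}} .$$
This function is even and subadditive. Let $F_+^j=F^j$ for $j\ge0$ and $F^j_+=0$ for $j<0$, and put
$$G_\tau(j)=\sum_i|(F_+^j-F_+^{j-\tau})\phi_i|_* .$$

**Proposition (4-P4 to 6):**

**P4:** $\sum_jG_\tau(j)\le C\sqrt{\eta L}\,\rho(\tau)$.

**P5:** For $\xi$ as in 4-P2, $\sum_t|\xi_{t+\tau}-\xi_t|_\circ\le CL\sqrt{\eta L}\,\rho(\tau)$.

**P6:** Any $6L$ consecutive integers can be divided into at most $C\eta^{-\kappa_+}$ classes, such that $\rho(t-t')\le1+2m$ within each class.

**Proof:** P4: We have $|\phi_i|_*^2\le\gamma_i$. For $k<i$, the compression $X$ of $F$ to the span of $\phi_k,\phi_i$ is a contraction. Hence $0\le\det(I-X^*X)=\gamma_k\gamma_i-|F_{ki}|^2$.

Put $h_i(j)=F_+^j\phi_i$, and write $\|h\|_1=\sum_j|h(j)|_*$. The difference $h_i(j+1)-\lambda_ih_i(j)$ equals $\phi_i$ for $j=-1$, and $\sum_{k<i}F_{ki}h_k(j)$ otherwise. Therefore
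$$(1-|\lambda_i|)\|h_i\|_1\le\|h_i(\cdot+1)-\lambda_ih_i\|_1\le\sqrt{\gamma_i}\Big(1+\sum_{k<i}\sqrt{\gamma_k}\,\|h_k\|_1\Big).$$
Since $1-|\lambda_i|\ge\gamma_i/2$, induction on $i$ gives
$$\|h_i\|_1\le C/\sqrt{\gamma_i},\qquad\|h_i(\cdot+1)-\omega_ih_i\|_1\le C\sqrt{\gamma_i}.$$
It follows that $\|h_i(\cdot+\tau)-h_i\|_1\le C\gamma_i^{-1/2}\min\{1,\gamma_i|\tau|+|\omega_i^\tau-1|\}$. Sum over $i$.

P5: By (4.2) and telescoping,
$$\langle\xi_t,\phi_i\rangle=\sum_j\big[(\xi_{t+j},\xi_{t+j+1}),(h_i(j),Fh_i(j))\big].$$
Hence $|\xi_{t+\tau}-\xi_t|_\circ\le\sum_j\|(\xi_{t+j},\xi_{t+j+1})\|\,G_\tau(j)$. Apply 4-P2 and P4.

P6: By (4.2) and (4.1),
$$1=[(\phi_i,0),(\phi_i,F\phi_i)]\le CL|\phi_i|_*^2\le CL\gamma_i.$$
So $r_i=\sqrt{\eta L\gamma_i}$ is at least $\sqrt\eta/C$. Call $i$ *slow* if $r_i<1$. Every other index contributes at most 1 to $\rho$. Let $r$ be the largest of $\sqrt\eta$ and the slow $r_i$.

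Cut the interval into at most $7r/\eta$ pieces of diameter at most $\eta L/r$. Within a piece, $|\tau|\le\sqrt\eta L$, and $\gamma_i|\tau|\le r_i$ for slow $i$. Subdivide by the parity of $t$, which makes $\omega_i^t$ constant for real $\lambda_i$. For each slow conjugate pair of nonreal eigenvalues, cut the unit circle into at most $C/r_i$ arcs of length at most $r_i$, and subdivide according to the arc containing $\omega_i^t$. Now $\rho\le1+2m$ within each class. The number of classes is at most
$$C\,\frac r\eta\prod_{\text{slow pairs}}\frac1{r_i}.$$

If $r=\sqrt\eta$, this is at most $C\eta^{-\kappa_-}$. If $r$ belongs to a pair, it cancels that pair's factor and the same bound results. Otherwise $r<1$ belongs to a real eigenvalue. There are then at most $\lceil m/2\rceil-1$ pairs, and the number is at most $C\eta^{-\kappa_+}$. ∎

## 5. Averaging of Optimal Solutions

We replace the optimal sequence by averages of its own time shifts, using mainly shifts with small $\rho$. Put
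$$n=\lceil C_0\log(T/\epsilon)\rceil,\qquad\eta=\epsilon n^{-6}.$$
The constant $C_0$ is chosen last. The other constants in the error estimates do not depend on it.

**Definitions (5-D1 and 2):** Let $L\le T$ be a multiple of $2n$, and put $l=L/(2n)$.

**D1:** $K$ is the probability distribution on $\{-L,\dots,L\}$ proportional to $\exp(-\rho(\tau))$. Its normalizing sum is at least 1. Splitting the first sum below at $\rho=n$, and using $\rho(\tau)\ge n^2/2$ for $|\tau|>l$ in the second, we obtain
$$\sum_\tau K(\tau)\rho(\tau)^2\le2n^2,\qquad\sum_{|\tau|>l}K(\tau)\le2^{-n}.\tag{5.1}$$
If $\rho(t-t')\le1+2m$, then $|t-t'|\le L/2$, and subadditivity gives
$$K(u-t)\le CK(u-t')\quad\text{whenever }|u-t|\le l.\tag{5.2}$$

**D2:** Define levels $\bar\chi_0=0$ and $\bar\chi_j=2^{j-n-1}$ for $1\le j\le n$, and extend them by $\bar\chi_{2n-j}=1-\bar\chi_j$. Consecutive levels satisfy
$$\bar\chi_j\le2\bar\chi_{j-1}+2^{-n},\qquad1-\bar\chi_{j-1}\le2(1-\bar\chi_j)+2^{-n}.\tag{5.3}$$
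Given $s$, the *blocks* are the intervals $(s+(j-1)l,\,s+jl]$, $1\le j\le 2n$. A *switch* is a nondecreasing function $\chi$ from the integers to $[0,1]$ with $\chi(s+jl)=\bar\chi_j$ for $0\le j\le2n$.

**Proposition (5-P1):** Let $a$ be admissible from $s\ge2$, and let $I=[s,s+3L)$. There are switches $\chi_0,\dots,\chi_L$, a number $\theta\in(0,1)$ and vectors $w_t$ with $\|w_t\|\le1/2$, for which the following holds. Put
$$W(t,u)=K(u-t)\,\chi_{|u-t|}(\min(t,u)),\qquad a'_t=a_t+\sum_uW(t,u)(a_u-a_t).$$
Put $a''_t=(1-\theta)a_t'+\theta\,\bar a(w_t)$ on $I$, and $a''_t=a'_t$ elsewhere. Then:

(a) $a''_t=a_t$ for $t<s$, and $a_t''=\sum_\tau K(\tau)a_{t+\tau}$ for $t\ge s+3L$.

(b) $a''$ is admissible from $s+3L$.

(c) $\Psi(a'')\le\Psi(a)+Cn^4\eta$.

**Proof:** All new triples are convex combinations of points of $A$. Assertion (a) holds for any switches, and it implies (b). We now choose the switches so as to obtain (c).

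*The switches.* For each $\tau$ and each block, select the $\lceil l/2\rceil$ periods with the smallest values of $|x_{t+\tau}-x_t|_\circ$. Let $\chi_\tau$ rise in equal steps at these periods only. Each step is at most $2/l$. Each selected value is at most $2/l$ times the sum in 4-P5. So the vectors
$$\psi_\tau(t)=(\chi_\tau(t)-\chi_\tau(t-1))(x_{t+\tau}-x_t),$$
taken as zero outside $(s,s+L]$, satisfy
$$|\psi_\tau(t)|_\circ\le Cn^2L^{-1}\sqrt{\eta L}\,\rho(\tau).\tag{5.4}$$

*The balance of goods.* Direct substitution shows that, for $t>s$, the difference $x_t'-y'_{t-1}$ equals
$$b_t=\sum_{\tau>0}K(\tau)\big(\psi_\tau(t)-\psi_\tau(t-\tau)\big).$$
This expression vanishes outside $(s,s+2L]$. Put
$$q_t=\sum_{j\ge0}F^jb_{t-j}=\sum_{\tau>0}K(\tau)\sum_j(F_+^j-F_+^{j-\tau})\,\psi_\tau(t-j).$$
Then $q_t=Fq_{t-1}+b_t$. By 4-P4, (5.4) and (5.1),
$$\|(q_t,Fq_t)\|=|q_t|_*\le Cn^2\eta\sum_\tau K(\tau)\rho(\tau)^2\le C_3n^4\eta$$
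for a constant $C_3$. Take
$$\theta=8mC_3n^4\eta,\qquad w_t=-4m\,\frac{1-\theta}{\theta}\,(q_t,Fq_t).$$
For $C_0$ large we have $\theta<1$, and then $\|w_t\|\le1/2$. By 4-P1, for $s<t<s+3L$,
$$x''_t-y''_{t-1}=(1-\theta)(b_t-q_t+Fq_{t-1})+O(\theta/L)=O(\theta/L).$$
At $t=s$ and $t=s+3L$ the imbalance changes by $O(\theta)$. So the penalty part of $\Psi$ rises by at most $C\theta$.

*The loss.* Since $W$ is symmetric and $f$ is affine, $\sum_t\pi^t(f(a'_t)-f(a_t))$ equals
$$\sum_{u>s}\pi^uf(a_u)\sum_{\tau>0}K(\tau)\big[\chi_\tau(u)(\pi^\tau-1)+\chi_\tau(u-\tau)(\pi^{-\tau}-1)\big].$$
Switches are nondecreasing, so the bracket is at most
$$\pi^\tau+\pi^{-\tau}-2\le C(\tau/T)^2\le C\eta\rho(\tau)^2 .$$
Admissibility gives $\sum_{u>s}\pi^uf(a_u)\le C$, and $f\ge0$. The whole sum is therefore at most $Cn^2\eta$. Passing from $a'$ to $a''$ adds at most $3L\theta\cdot C/L$. This proves (c). ∎

**Definition (5-D3):** For a convex body $Z$, let cone$(Z)$ be the cone generated by the vectors $(1,a)$, $a\in Z$. A *pattern* consists of a horizon $H$ and a partition of $\{1,\dots,H\}\times\{1,2,3\}$ into *cells*.

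Given a pattern and $R\ge2$, a *decomposition over $Z$* is a family of vectors $\alpha_{t,k}\in$ cone$(Z)$ such that:

- for each $t\le H$, the sum $\alpha_{t,1}+\alpha_{t,2}+\alpha_{t,3}$ has the form $(1,a_t)$;
- $R\alpha_i-\alpha_j\in$ cone$(Z)$ whenever the indices $i,j$ lie in one cell.

Its *cost* is $J(a)$, where $a_t=a_H$ for $t>H$. The decompositions of cost at most a given number form a compact convex set.

**Proposition (5-P2):** There is a constant $R$, depending only on $m$ and $\delta$, with the following property. Using $Cn^C$ queries, one can determine a pattern with at most $Cn^2\min\{T,\eta^{-\kappa_+}\}$ cells, for which some decomposition over $A$ has cost at most $J(\hat a)+\epsilon$. Every vector of this decomposition is the center of a ball of radius $2^{-n}$ in cone$(A)$.

**Proof:** *The stages.* Put $s_1=2$, $L_1=2n$ and $s_{j+1}=s_j+3L_j$. Put $L_{j+1}=2L_j$ if $2L_j\le T$, and $L_{j+1}=L_j$ otherwise. Let $H$ be the first $s_j\ge nT$. Starting from $\hat a$, apply 5-P1 successively with $(s_j,L_j)$ for all $s_j<H$. There are at most $Cn$ stages. If $T<2n$, perform no stages and take $H=\lceil nT\rceil$.

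Then replace all triples from period $H$ on by $a^*$. Since $f(a^*)\le C/T$, this adds at most $C\pi^H\le C\exp(-n)$ to $\Psi$. By 3-P3, the final sequence has cost at most $J(\hat a)+Cn^5\eta+C\exp(-n)$.

*The vectors.* For $t$ in the interval $I$ of a stage, let $a$ be the sequence entering that stage. Put $\beta_t=1-\sum_uW(t,u)$ and
$$\alpha_{t,1}=(1-\theta)\beta_t(1,a_t),\quad\alpha_{t,2}=(1-\theta)\sum_uW(t,u)(1,a_u),\quad\alpha_{t,3}=\theta\,(1,\bar a(w_t)).$$
In periods belonging to no stage, use three equal vectors. These periods, and those of the first stage, get singleton cells.

*The cells.* In a later stage, extend the first and last block so that the blocks cover all integers. Group the periods of $I$ by their block, by their class in 4-P6 for this stage, and by their class in 4-P6 for the preceding stage, as follows:

- For $k=1$, use the block and the class for the preceding stage.
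- For $k=2$, use the block and the class for this stage.
- For $k=3$, use a single cell.

This gives at most $Cn^2\eta^{-\kappa_+}$ cells in all, and never more than $3H\le CnT$. The pattern depends only on the norms of 4-D1 and on known parameters. It does not depend on $\hat a$ or on the switches.

*Comparison within a cell.* We claim that, for a constant $R\ge2$, the vector $R\alpha_{t',k}-\alpha_{t,k}$ is within $C2^{-n}$ of cone$(A)$ whenever the two indices share a cell. It suffices to compare their coefficients on the points of $A$.

For $k=3$, this follows from 4-P1.

For $k=2$, the periods $\min(t,u)$ and $\min(t',u)$ lie in one block. By (5.3), any two switch values in a block agree up to a factor 2 and an error $2^{-n}$. Combine this with (5.2), and use (5.1) for $|u-t|>l$.

For $k=1$, we have $\beta_t=\sum_\tau K(\tau)(1-\chi_{|\tau|}(\min(t,t+\tau)))$. For $|\tau|\le l$, the period $\min(t,t+\tau)$ lies in the block of $t$ or in the one before. So (5.1) and (5.3) give $\beta_t\le C\beta_{t'}+C2^{-n}$. By 5-P1(a), $a_t$ and $a_{t'}$ are averages formed with the kernel of the preceding stage. Their coefficients are compared by (5.1) and (5.2) for that stage. This proves the claim.

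*Removal of the errors.* Replace every $\alpha_i$ by $(\alpha_i+\zeta(1,o))/(1+3\zeta)$, where $\zeta=C2^{-n}$ with a sufficiently large constant. Since cone$(A)$ contains a ball of radius $1/C$ about $(1,o)$, this gives an exact decomposition with the required balls. The cost rises by at most $CT2^{-n}$. The total excess is at most $C\epsilon/n+CT2^{-n}$, which is at most $\epsilon$ for $C_0$ large. ∎

## 6. The Upper Bound

Fix the pattern of 5-P2, and let $N$ be its number of cells. An *objection* to a sequence is an affine function which is nonnegative on $A$ and negative at some term of the sequence.

**Proposition (6-P1):** For every number $\gamma$ there is a deterministic rule, making no queries, with the following behavior. Initially, and after each objection to its last proposal, it either proposes a sequence in the box with $J\le\gamma$, or gives up. It gives up at the latest when it has received $CnN$ objections. It never gives up if $\gamma\ge J(\hat a)+\epsilon$.

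**Proof:** Let $Z\supset A$ be the part of the box on which all previous objections are nonnegative. Let $Z^*\subset R^d$, $d=2m+2$, be the dual cone of cone$(Z)$, and put
$$\varphi_Z(\alpha)=\int_{Z^*}\exp(-s\cdot\alpha)\,ds .$$
Select one index in each cell. Let $\Phi$ be the minimum of $\sum\log\varphi_Z(\alpha_i)$, summed over the selected indices, among decompositions over $Z$ of cost at most $\gamma$. Put $\Phi=\infty$ if there are none. A finite minimum is attained, by compactness and Fatou's lemma.

Always $\Phi\ge-CN$, because $Z^*$ contains the dual cone belonging to the box. If $\gamma\ge J(\hat a)+\epsilon$, the decomposition in 5-P2 has $s\cdot\alpha_i\ge2^{-n}|s|$ on $Z^*$. This gives $\Phi\le C_4nN$ for a constant $C_4$. The rule gives up if $\Phi>C_4nN$, and otherwise proposes the sequence of a minimizer. It remains to show that an objection raises $\Phi$ by at least $1/C$.

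Let $Z^+$ and $\Phi^+<\infty$ be the new set and the new minimum. For a given cell, let $\alpha$ and $\beta$ be the selected vectors of the old and new minimizers. Let $P$ be the probability density proportional to $\exp(-s\cdot\alpha)$ on $Z^*$. Let $P^+$ be the one proportional to $\exp(-s\cdot\beta)$ on $(Z^+)^*\supset Z^*$. Then
$$\varphi_Z\Big(\frac{\alpha+\beta}2\Big)=\sqrt{\varphi_Z(\alpha)\,\varphi_{Z^+}(\beta)}\int\sqrt{PP^+}.$$
The midpoint of the two minimizers competes in the old problem. Hence
$$\Phi^+-\Phi\ge-2\sum_{\text{cells}}\log\int\sqrt{PP^+}\ \ge\ \sum_{\text{cells}}\int\big(\sqrt P-\sqrt{P^+}\big)^2.\tag{6.1}$$

The objection is a vector $s_0\in(Z^+)^*$ with $s_0\cdot\alpha_i<0$ for some old vector $\alpha_i$. Consider the cell of $i$. We have $s_0\cdot\beta>0$, since $\varphi_{Z^+}(\beta)$ is finite. Scale $s_0$ so that $s_0\cdot\beta=b:=8dR^2+2$. Put
$$X=\{s\in(Z^+)^*:P(s)/P^+(s)\notin[1/2,2]\},\qquad Y=\{s\in(Z^+)^*\setminus X:s\cdot\alpha\le8d\}.$$
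By homogeneity of $\varphi_Z$, the mean of $s\cdot\alpha$ under $P$ is $d$. Markov's inequality gives $P^+(Y)\ge3/4-P^+(X)$.

We show that $Y+s_0\subset X$. Otherwise, for some $s\in Y$, both $s$ and $s+s_0$ lie outside $X$. Then both lie in $Z^*$, and $|s_0\cdot(\beta-\alpha)|\le\log4<2$. The cell conditions give the contradiction
$$8dR^2<(s+s_0)\cdot\alpha\le R\,(s+s_0)\cdot\alpha_i\le R\,s\cdot\alpha_i\le R^2s\cdot\alpha\le8dR^2 .$$
Thus $P^+(X)\ge\exp(-b)P^+(Y)$, and so $P^+(X)\ge\frac38\exp(-b)$. On $X$, the last integrand in (6.1) is at least $P^+/12$. Hence $\Phi^+-\Phi\ge1/C$. ∎

**Theorem (6-P2):** Let $1-\delta/4\le\pi<1$ and $0<\epsilon\le1$. There is a deterministic procedure which finds an $\epsilon$-optimal plan for every problem satisfying A1 to A4. The number of its queries, and the number of activities used by the plan, are at most
$$C\min\{T,\ \epsilon^{-\kappa_+}\}\,\log^C(T/\epsilon).$$

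**Proof:** Determine the patterns for $A^P$ and $A^D$. To test a number $\gamma$, run the primal rule at the level $-\gamma-\epsilon$ and the dual rule at the level $\gamma$.

As long as both make proposals, (3.3) gives a period with $\Lambda(a^P_t,a^D_t)<0$. Write $a_t^P=(c,x,y)$ and query $(-c,x,y)$. If this triple is not in $E$, the answer gives an objection to the primal proposal. If it is in $E$, then $a_t^P\in A^P$, and $\Lambda(a_t^P,\cdot)$ is an objection to the dual proposal. So one rule gives up within $Cn^3\min\{T,\eta^{-\kappa_+}\}$ queries.

If the primal rule gives up, then $V<\gamma+2\epsilon$. If the dual rule gives up, then $V>\gamma-\epsilon$. Since $|V|\le T$, bisection with $Cn$ tests produces an interval of length $4\epsilon$ containing $V$.

Let $S$ consist of the activity in A4 and all triples confirmed during the run. The polyhedron hull$(S)\subset E$ satisfies A1 to A4, and every answer received is valid for it too. The same run is therefore a possible run on hull$(S)$, so the optimal value for hull$(S)$ lies in the same interval. An optimal plan for hull$(S)$ exists by [4] and requires no further queries. It is $4\epsilon$-optimal for $E$ and uses $|S|$ activities. Replace $\epsilon$ by $\epsilon/4$. ∎

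**Corollary:** Under A1 to A4, with $m$ even and $1-\delta/4\le\pi<1$, the bounds of 2-P3, 2-P4 and 6-P2 agree up to constants and powers of $\log(T/\epsilon)$. The common exponent is $(m+2)/4$. For odd $m$ we have not determined the exponent. The gap comes only from the last case in the proof of 4-P6.

**Comparison with finite horizon programs:** Taking $\theta_t=\min\{1,(1+\delta/2)^{t-h}\}$ in (3.2) gives a plan which is constant from period $h$ on and loses at most $CT\pi^h$. So program 6-D7 of [4] is $\epsilon$-optimal with $h=O(T\log(T/\epsilon))$ activities. When $T\le\epsilon^{-\kappa_-}$, Theorem 2-P3 shows that no other construction can improve this count by more than a logarithmic factor in the worst case.

On the other hand, for $E_0$ every plan that is constant from a period $h\le T$ on loses at least $1/C$. This follows from (2.1), because the values of $|\hat\xi_t|$ on $[T,2T]$ and on $[3T+1,4T]$ differ by at least $1/C$. At a fixed small accuracy, program 6-D7 thus needs more than $T$ periods, whereas $C\log^CT$ activities suffice, with $C$ now depending also on that accuracy. The saving is in activities and queries only: the proportions in which the activities are mixed may still change in every period.

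## LIST OF SYMBOLS

- $\pi$, $T$: the discount factor, and $1/(1-\pi)$
- $\kappa_-$, $\kappa_+$: the lower and upper exponents (Section 1)
- $x\cdot y$, $|x|$: the standard inner product and norm
- $A$, $\ell$, $f$, $J$, $\Psi$: the body, its losses and its objective functions (Section 3)
- $\|\cdot\|$: the norm on input-output pairs at the time scale $L$ (4-D1)
- $F$, $|\cdot|_\circ$, $|\cdot|_*$: the regulator matrix and its two norms (4-P3, 4-D2)
- $\rho$, $K$: the size of a time shift, and the averaging kernel (4-D2, 5-D1)
- $n$, $\eta$: $\lceil C_0\log(T/\epsilon)\rceil$ and $\epsilon n^{-6}$ (Section 5)
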